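# Asymptotic admissibility under $L_p$ distance of kernel density estimators for length-biased data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether the limiting $L_p$ distance of the estimator of Jones (1991) can be reduced at all densities simultaneously. The competitors are linear in the weighted empirical distribution, have asymptotically the same kernel, and have a bias expansion of order $h^2$ with continuous coefficients. Each uses its best bandwidth, and they are compared at $C^2$ densities with compact support in $(0,\infty)$. For $1\le p<\infty$, $p\ne2$, no estimator of this class dominates another. For $p=2$ and a fixed positive continuous weight, an integral test is necessary and sufficient for admissibility. With constant weight, Jones' estimator fails the test. It is then improved by moving the kernels from $Y_i$ to $(Y_i^2+\frac32\kappa h^2)^{1/2}$, where $\kappa$ is the variance of the kernel, and the resulting estimator is admissible among those of the class that integrate to one.

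**KEYWORDS** Admissibility; Hardy inequality; kernel density estimator; $L_p$ distance; length-biased data; Stein phenomenon.

**MATHEMATICS SUBJECT CLASSIFICATION** 62G07; 62C15; 62G20

## 1. Introduction

Let $Y_1,\dots,Y_n$ be a length-biased sample from a density $f$ on $(0,\infty)$. The standard estimator of $f$ is that of Jones (1991),

$$f_n(x)=\frac{\mu_n}{n}\sum_{i=1}^n\frac1{Y_i}K_h(x-Y_i),\qquad \mu_n^{-1}=\frac1n\sum_{i=1}^n\frac1{Y_i},$$

where $K_h(x)=h^{-1}K(x/h)$. Given a weight $w$ and $0<T\le\infty$, its accuracy is measured by

$$I_n(p)=\int_0^T|f_n(x)-f(x)|^pw(x)\,dx,\qquad 1\le p<\infty. \tag{1}$$

For direct samples, the first-order behavior of such distances is described by Devroye and Györfi (1985) and Hall and Wand (1988), and their asymptotic normality by Csörgő and Horváth (1988). For length-biased samples, Fakoor and Zamini (2017) gave a central limit theorem for (1) and singled out the weight $(x/\mu)^{p/2}f(x)$, where $\mu$ is the mean of $f$. Minimax estimation was treated by Efromovich (2004), and bandwidth selection by Borrajo et al. (2017).

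There are many ways to combine smoothing with the correction for length bias. Bhattacharyya et al. (1988) smooth first and divide by $x$ afterwards. Jones (1991) reversed the order and obtained a smaller asymptotic mean integrated squared error. Fakoor and Zamini (2017) cite this $L_2$ comparison in favor of $f_n$, and then study $f_n$ in $L_p$. This suggests two questions that appear not to have been raised. Does the comparison hold for other $p$? Is $f_n$ itself beaten, at every density, by another estimator of the same kind?

Related work addresses different questions. Cline (1988) characterized the admissible kernels among translation invariant estimators under squared error. Hjort and Glad (1995) reduce the bias at densities near a parametric family. Choi and Hall (1999) move the observations by data-dependent amounts, which makes the estimator nonlinear. Muandet et al. (2013) obtain a Stein effect for kernel means by shrinking toward a fixed function. The models for our results come from parametric theory: the inadmissibility theorem of Stein (1956) and the integral tests of Brown (1971) and Ghosh and Sinha (1981).

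We answer both questions for the class of linear estimators defined in Sec. 2. If $p\ne2$, no member of the class dominates another, so Jones' comparison is peculiar to $p=2$. If $p=2$ and the weight is fixed, we determine all admissible members. For $w=1$, Jones' estimator is not among them, and it is dominated by the probability density

$$\hat f_n(x)=\frac{\mu_n}{n}\sum_{i=1}^n\frac1{Y_i}K_h\Big(x-\sqrt{Y_i^2+\tfrac32\kappa h^2}\Big),\qquad \kappa=\int u^2K(u)\,du. \tag{2}$$

This improvement requires only a square integrable $f''$ and $f(0)=f'(0)=0$, which the assumptions of Fakoor and Zamini (2017) already imply. We also decide when $f_n$ is admissible for their weight. Finally, on $\mathbb R^d$, where there is no boundary, we show that for $p=2$ and $w=1$ inadmissibility begins at $d=4$, or at $d=5$ if the competitor must integrate to one.

All comparisons concern the leading term of the distance at a fixed density. Admissibility is always relative to the stated class, which excludes higher-order kernels, variable bandwidths and data-dependent corrections.

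Sec. 2 defines the estimators and the risk, and Sec. 3 contains the theorems. The lemmas on which they rest are proved in the Appendix.

## 2. Preliminaries

The $Y_i$ are independent with density $xf(x)/\mu$, where $\mu=\int_0^\infty xf(x)dx<\infty$. Let $F_n$ put mass $\mu_n/(nY_i)$ at $Y_i$. We consider estimators

$$\tilde f_n(x)=\int k_h(x,y)\,dF_n(y), \tag{3}$$

where $k_h\ge0$ is a nonrandom Borel function on $(0,\infty)^2$. We write $C_c^2$ for the real $C^2$ functions with compact support in $(0,\infty)$, and $\mathcal F$ for the probability densities in $C_c^2$.

**Assumptions**

Assumption on the kernel:

**K(1).** $K$ is a continuous symmetric probability density that is zero outside $[-1,1]$.

Assumptions on the estimator, required for each compact $S\subset(0,\infty)$ as $h\to0$:

**E(1).** For small $h$, $k_h(x,y)=0$ whenever $|x-y|>2h$ and $x$ or $y$ lies in $S$.

**E(2).** $hk_h(x,y)-K((x-y)/h)\to0$ uniformly in $x\in S$ and $y>0$.

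**E(3).** There are continuous functions $a,c$ on $(0,\infty)$ such that, uniformly in $x\in S$,

$$\int k_h(x,y)dy=1+\tfrac12\kappa h^2c(x)+o(h^2),\qquad \int(y-x)k_h(x,y)dy=\tfrac12\kappa h^2a(x)+o(h^2).$$

Alternative assumptions on the weight:

**W(1).** $w$ is a fixed positive continuous function on $(0,\infty)$.

**W(2).** $w(x)=(x/\mu)^{p/2}f(x)$.

Assumption on the density, used only in Theorem 3 and Lemma 5:

**F(1).** Extended by zero to the negative axis, $f$ belongs to the Sobolev space $H^2(-\infty,\tau)$ for some $\tau>T$, or to $H^2(\mathbb R)$ if $T=\infty$.

Conditions K(1) and E(1)–E(3) are in force throughout. By E(1) and E(2), $\int(y-x)^2k_h(x,y)dy=\kappa h^2+o(h^2)$. Taylor's formula therefore gives, for $f\in C_c^2$ and uniformly in $x$,

$$\int k_h(x,y)f(y)dy=f(x)+\tfrac12\kappa h^2Lf(x)+o(h^2),\qquad Lf=f''+af'+cf. \tag{4}$$

We call $L$ the *bias operator* of the estimator. Every continuous pair $(a,c)$ occurs, as is seen from

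$$k_h(x,y)=K_h(x-y)\{1+\tfrac12a(x)(y-x)+\tfrac12\kappa h^2c(x)\}_+ .$$

The bias operators of $f_n$, of the estimator of Bhattacharyya et al. (for which $k_h=K_h(x-y)y/x$), and of $\hat f_n$ are

$$L_Jf=f'',\qquad L_Bf=f''+\frac2xf',\qquad \hat Lf=f''-\frac32\Big(\frac fx\Big)'.$$

The last is found by substituting $v=(y^2+\frac32\kappa h^2)^{1/2}$ in E(3).

An estimator is *proper* if, for each compact $S$ and small $h$, $\int k_h(x,y)dx=1$ for all $y\in S$. In that case (4) gives $\int Lf=0$ for all $f\in C_c^2$, so $a$ is continuously differentiable and $c=a'$. Both $f_n$ and $\hat f_n$ are proper.

Let $N$ be standard normal, and put

$$\Phi(m,s)=E|m+sN|^p,\qquad s_f^2(x)=\frac{\mu f(x)}{x}\int K^2 .$$

For $f\in\mathcal F$ and $h=\lambda n^{-1/5}$, Lemma 1 shows that $n^{2p/5}\int_0^T|\tilde f_n-f|^pw$ converges in mean to

$$R_p(L,f,\lambda)=\int_0^T\Phi\big(\tfrac12\kappa\lambda^2Lf,\ \lambda^{-1/2}s_f\big)\,w\,dx. \tag{5}$$

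The risk at the best bandwidth is $R_p(L,f)=\inf_{\lambda>0}R_p(L,f,\lambda)$. We say that $L_1$ *dominates* $L_2$ if $R_p(L_1,f)\le R_p(L_2,f)$ for all $f\in\mathcal F$, with strict inequality for some $f$. An operator that is not dominated is *admissible*. The same words are used for the corresponding estimators.

For $p=2$, write $Q_L(f)=\int_0^T(Lf)^2w$ and $V(f)=\int_0^Ts_f^2w$. Then

$$R_2(L,f,\lambda)=\tfrac14\kappa^2\lambda^4Q_L(f)+\frac{V(f)}\lambda,\qquad R_2(L,f)=\tfrac54\{\kappa^2Q_L(f)V(f)^4\}^{1/5}. \tag{6}$$

Since $V(f)=0$ implies $Q_L(f)=0$, comparing risks for $p=2$ is the same as comparing the forms $Q_L$.

## 3. Main results

We begin with $p\ne2$, where either of two different estimators can be the better one.

**Theorem 1.** *Let $1\le p<\infty$, $p\ne2$, $0<T\le\infty$, and assume* **W(1)** *or* **W(2)**. *Let $L_1,L_2$ be bias operators, and let $f_0\in\mathcal F$ satisfy $L_1f_0\ne L_2f_0$ at some point of $(0,T)$. Then there are densities $f\in\mathcal F$, arbitrarily close to $f_0$ in the $C^1$ norm, for which*

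$$R_p(L_1,f)<R_p(L_2,f).$$

*Consequently, every estimator of the class is admissible.*

**Proof.** The substitution $t=\frac12\kappa\lambda^{5/2}$ gives

$$R_p(L,f)=(\kappa/2)^{p/5}\inf_{t>0}H(L,f,t),\qquad H(L,f,t)=t^{-p/5}\int_0^T\Phi(tLf,s_f)\,w\,dx.$$

The function $\Phi$ is continuous, and it is even and convex in $m$. Together with Jensen's inequality, this yields

$$\Phi(m,s)\ge\max\{|m|^p,\ s^pE|N|^p\}. \tag{7}$$

For $s>0$ let $\Phi_1=\partial\Phi/\partial m$. This function is odd in $m$ and bounded on bounded sets.

Write $s_0,w_0$ for $s_f,w$ at $f=f_0$, and let $\delta=L_2f_0-L_1f_0$. At a zero of $f_0$ we also have $f_0'=0$, hence $\delta=0$. Choose a smooth $\chi\ge0$, not identically zero, supported in a compact subinterval of $(0,T)$ on which $\delta\ne0$. On that interval $f_0>0$ and $\delta$ has constant sign. Let $Z$ be the periodic function of Lemma 2. After replacing $Z$ by $-Z$ if necessary,

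$$D(t):=\iint\Phi_1\big(t\chi(x)Z(\theta),s_0(x)\big)\,\delta(x)w_0(x)\,d\theta\,dx>0\quad\text{for all }t>0. \tag{8}$$

Double integrals are over $0<\theta<1$ and $0<x<T$, and an integrand with the factor $\delta$ is taken to be zero where $f_0=0$.

For $\eta>0$ and $j=1,2$, define

$$H_j^\eta(t)=t^{-p/5}\iint\Phi\big(t\{\chi Z+\eta L_jf_0\},s_0\big)\,w_0\,d\theta\,dx.$$

By (7), there is $C>0$ such that $H_j^\eta(t)\ge C\max(t^{-p/5},t^{4p/5})$ for all small $\eta$. Also, $H_j^\eta(1)$ stays bounded. Thus $H_2^\eta$ attains its minimum at a point $t_\eta$ in a fixed compact subset of $(0,\infty)$. Convexity gives

$$H_2^\eta(t_\eta)-H_1^\eta(t_\eta)\ge\eta\,t_\eta^{1-p/5}\iint\Phi_1\big(t_\eta\{\chi Z+\eta L_1f_0\},s_0\big)\,\delta w_0\,d\theta\,dx.$$

Along a sequence $\eta\to0$ with $t_\eta\to t_0$, the last integral tends to $D(t_0)>0$ by dominated convergence. We may therefore fix a small $\eta$ with

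$$\inf_tH_1^\eta(t)<\inf_tH_2^\eta(t). \tag{9}$$

Since $Z$ has mean zero, there is a smooth periodic $Z_3$ with $Z_3'''=Z$. Set

$$f_\varepsilon(x)=f_0(x)+\frac{\varepsilon^3}{\eta}\frac{d}{dx}\{\chi(x)Z_3(x/\varepsilon)\}.$$

The added term has integral zero and is $O(\varepsilon)$ in $C^1$. Hence $f_\varepsilon\in\mathcal F$ for small $\varepsilon$, and the corresponding $s_f$ and $w$ converge uniformly to $s_0$ and $w_0$. Moreover, uniformly in $x$,

$$\eta L_jf_\varepsilon(x)=\chi(x)Z(x/\varepsilon)+\eta L_jf_0(x)+O(\varepsilon).$$

If $G(x,\theta)$ is continuous and has period one in $\theta$, then $\int G(x,x/\varepsilon)dx\to\int\!\int_0^1G\,d\theta\,dx$ over any compact interval. It follows that

$$\eta^{p/5}H(L_j,f_\varepsilon,\eta t)\to H_j^\eta(t).$$

The convergence is locally uniform in $t$ by equicontinuity, and (7) again confines the minimizers to a compact set. So the infima converge, and (9) gives $R_p(L_1,f_\varepsilon)<R_p(L_2,f_\varepsilon)$ for small $\varepsilon$.

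If $L_2$ dominated $L_1$, their risks would differ at some $f_0$. Then $L_1f_0\ne L_2f_0$ somewhere in $(0,T)$, and the first assertion would contradict the domination. □

For $p=2$, admissibility is decided by the solutions of $Ly=0$.

**Theorem 2.** *Let $p=2$, $0<T\le\infty$, and assume* **W(1)**. *Let $Lf=f''+af'+cf$ and $A(x)=\exp\int_1^xa$. Then $L$ is admissible if and only if every nonzero solution $y$ of $Ly=0$ satisfies*

$$\int_0^1\frac{(Ay)^2}{w}\,dx=\infty\qquad\text{and, when }T=\infty,\qquad\int_1^\infty\frac{(Ay)^2}{w}\,dx=\infty. \tag{10}$$

*If (10) fails, the operator (12) below has strictly smaller risk at every $f\in\mathcal F$ that is not identically zero on $(0,T)$.*

**Proof.** For a solution $y$ and a $C^2$ function $f$, differentiation shows that

$$U:=A(yf'-y'f)\quad\text{satisfies}\quad U'=Ay\,Lf. \tag{11}$$

Suppose that (10) fails for $y$. Put $B(x)=\int_0^x(Ay)^2/w$ if the first integral is finite. Otherwise $T=\infty$, and we put $B(x)=-\int_x^\infty(Ay)^2/w$. The zeros of $y$ are isolated, so $B$ never vanishes. Hence

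$$\tilde Lf=Lf-\frac{A^2y\,(yf'-y'f)}{2wB} \tag{12}$$

is a bias operator. By (11) and integration by parts,

$$Q_L(f)-Q_{\tilde L}(f)=\int_0^T\Big(\frac{UU'}B-\frac{B'U^2}{4B^2}\Big)dx=\frac{U(T)^2}{2B(T)}+\frac14\int_0^T\frac{B'U^2}{B^2}dx.$$

Here and below, boundary terms at $T$ are omitted when $T=\infty$. The right side is nonnegative. If it is zero, then $U=0$ on $(0,T)$, so $Lf=0$ there. As $f$ vanishes near the origin, this forces $f=0$ on $(0,T)$.

Conversely, assume (10) and suppose that $Q_{\tilde L}\le Q_L$ on $\mathcal F$. By Lemma 3 the inequality holds on all of $C_c^2$. Let $y$ solve $Ly=0$, let $[x_0,x_1]\subset(0,T)$, and let $\eta>0$. Lemma 4 provides $f\in C_c^2$ with $f=y$ on $[x_0,x_1]$ and $Q_L(f)<\eta$. Hence

$$\int_{x_0}^{x_1}(\tilde Ly)^2w\le Q_{\tilde L}(f)<\eta.$$

Thus $(\tilde a-a)y'+(\tilde c-c)y=0$ on $(0,T)$ for every solution $y$. Two independent solutions have a nonvanishing Wronskian, so $\tilde L=L$ on $(0,T)$. □

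**Corollary 1.** *Let $1\le p<\infty$ and assume* **W(1)**. *Jones' estimator is inadmissible if and only if $p=2$ and either $\int_0^1x^2/w<\infty$, or $T=\infty$ and $\int_1^\infty1/w<\infty$. For $w=1$, it dominates the estimator of Bhattacharyya et al. if and only if $p=2$.*

**Proof.** The solutions of $L_Jy=0$ are the affine functions, so the first claim follows from Theorems 1 and 2. The second follows from Theorem 1 and Jones' comparison, which in our notation reads

$$Q_{L_B}(f)-Q_{L_J}(f)=\frac{2f'(T)^2}{T}+6\int_0^T\frac{f'^2}{x^2}dx.\qquad\square$$

For example, when $p=2$ and $T=\infty$, Jones' estimator is inadmissible for every power weight $x^\gamma$.

For $p=2$ and $w=1$, an admissible improvement is $L_*f=f''-2f'/x+9f/(4x^2)$. Here $Ay=x^{-1/2}(c_0+c_1\log x)$, so (10) holds. Writing $f(x)=x^{3/2}v(\log x)$, we have $L_*f=x^{-1/2}v''$ and $f''=x^{-1/2}(v''+2v'+\frac34v)$. Therefore

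$$Q_{L_J}(f)-Q_{L_*}(f)=\int_{-\infty}^{\log T}\big(\tfrac52v'^2+\tfrac9{16}v^2\big)+\big(2v'^2+\tfrac32vv'+\tfrac32v^2\big)(\log T),$$

which is positive unless $f=0$ on $(0,T)$.

No proper estimator passes the test when $w=1$, because $y=1/A$ then solves $Ly=0$. It is therefore natural to compare proper estimators among themselves.

**Theorem 3.** *Let $p=2$, $w=1$ and $0<T\le\infty$.*

*(i) Assume* **F(1)**, *let $u=(f/x)'$, and let $h=\lambda n^{-1/5}$ with $\lambda>0$. Then, in probability,*

$$n^{4/5}\int_0^T\{(f_n-f)^2-(\hat f_n-f)^2\}dx\to\frac{\kappa^2\lambda^4}4\Big\{\frac94\int_0^Tu^2dx+\frac32Tu(T)^2\Big\}.$$

*The limit is positive unless $f=0$ on $(0,T)$. In particular, $\hat f_n$ dominates $f_n$.*

*(ii) No proper estimator of the class dominates $\hat f_n$.*

**Proof.** (i) By Lemma 5 and (6), the limit exists and equals $\frac14\kappa^2\lambda^4\{Q_{L_J}(f)-Q_{\hat L}(f)\}$. For $f\in C_c^2$ we have $f''=xu'+2u$, so $\int_0^Tf''u=\frac12Tu(T)^2+\frac32\int_0^Tu^2$. Since $\hat Lf=f''-\frac32u$,

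$$Q_{L_J}(f)-Q_{\hat L}(f)=\frac94\int_0^Tu^2+\frac32Tu(T)^2. \tag{13}$$

The identity extends to F(1) by (A.2) and approximation in $H^2$. If it is zero, then $f/x$ is constant on $(0,T)$, and the constant is $f'(0)=0$.

(ii) Let $Lf=f''+(af)'$, and suppose that $Q_L\le Q_{\hat L}$ on $\mathcal F$. By Lemma 3 this holds on $C_c^2$. For $\chi\in C_c^2$, direct calculation gives

$$\begin{aligned}Q_L(\chi\cos\nu x)+Q_L(\chi\sin\nu x)={}&\nu^4\int_0^T\chi^2+\nu^2\int_0^T(4\chi'^2-2\chi\chi'')+Q_L(\chi)\\&+\nu^2\Big\{\int_0^T(a^2-3a')\chi^2+a(T)\chi(T)^2\Big\}.\end{aligned}$$

Write $a(x)=\{v(\log x)-\frac32\}/x$, so that $\hat L$ corresponds to $v=0$. Subtracting the same formula for $\hat L$ and letting $\nu\to\infty$, we get

$$\int_0^T\frac{(v^2-3v')(\log x)}{x^2}\chi^2dx+\frac{v(\log T)}T\chi(T)^2\le0.$$

Taking $\chi$ supported in $(0,T)$ shows that $3v'\ge v^2$ on $(-\infty,\log T)$. Thus $v$ is nondecreasing, and $(1/v)'\le-\frac13$ wherever $v\ne0$.

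If $v(t_0)<0$, then $v<0$ to the left of $t_0$, while $1/v(t)\to+\infty$ as $t\to-\infty$. This is impossible, so $v\ge0$. If $T=\infty$, the same argument to the right excludes $v(t_0)>0$. If $T<\infty$, concentrating $\chi$ near $T$ with $\chi(T)=1$ gives $v(\log T)\le0$. In both cases $v=0$ on $(-\infty,\log T)$, so $L=\hat L$ on $(0,T)$. □

To see the size of the gain, let $T=\infty$. For $f=x^me^{-x}$ with $m>\frac32$,

$$\int f''^2=3m(m-1)2^{1-2m}\Gamma(2m-3),\qquad\int u^2=(m-1)2^{2-2m}\Gamma(2m-3).$$

For a gamma density with shape $k>\frac52$, (13) therefore gives $Q_{\hat L}/Q_{L_J}=(2k-5)/(2k-2)$. By (6), Jones' estimator asymptotically needs $\{(2k-2)/(2k-5)\}^{1/4}$ times as many observations as $\hat f_n$. This factor is $1.19$ for $k=4$ and $1.41$ for $k=3$, and it is unbounded as $k\downarrow\frac52$.

Identity (13) says that the identity operator minus a Hardy average contracts $L_2$. Facts of this type go back to Brown et al. (1965); see Strzelecki (2020) for the $L_p$ norms of such operators.

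For the weight of Fakoor and Zamini, Theorem 1 leaves only $p=2$ to be settled.

**Theorem 4.** *Let $p=2$ and assume* **W(2)**. *Jones' estimator is admissible if and only if $T<\infty$.*

**Proof.** Here $Q_L(f)=\mu^{-1}\int_0^Txf(Lf)^2$. Let $T=\infty$ and $Lf=f''+2f/(9x^2)$. Integration by parts gives $\int f^2f'/x^2=\frac23\int f^3/x^3$, and then

$$\int_0^\infty xf\{f''^2-(Lf)^2\}=\frac89\int_0^\infty\frac fx\Big(f'-\frac{2f}{3x}\Big)^2+\frac4{81}\int_0^\infty\frac{f^3}{x^3}>0.$$

Now let $T<\infty$, and suppose that $Q_L\le Q_{L_J}$ on $\mathcal F$. By homogeneity,

$$\int_0^Txf\{(Lf)^2-f''^2\}dx\le0\quad\text{for all nonnegative }f\in C_c^2. \tag{14}$$

Fix $x_0\in(0,T)$ and a nonnegative $\chi\in C_c^2$ that equals one near $x_0$. Let $\psi$ be smooth, positive, monotone and nonconstant, with $\psi'$ supported in $[-1,1]$. For $f(x)=\chi(x)\psi((x-x_0)/\varepsilon)$, the left side of (14), multiplied by $\varepsilon^2$, tends to

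$$2x_0a(x_0)\int\psi\psi'\psi''=-x_0a(x_0)\int\psi'^3.$$

Since $\psi$ may be increasing or decreasing, $a=0$ on $(0,T)$.

Next take $f(x)=x\phi(x/\varepsilon)$ on $(0,T]$, cut off smoothly beyond $T$. Here $\phi\ge0$ is smooth, vanishes on $(0,\frac12]$ and equals one on $[1,\infty)$. Then (14) gives $\int_\varepsilon^Tx^4c^2\le\int_0^Txff''^2=O(\varepsilon)$. Hence $c=0$ on $(0,T)$. □

The improvement (2) makes use of the endpoint $0$. Our last theorem shows what happens when there is no boundary.

Let the observations have density proportional to $\omega f$ on $\mathbb R^d$, where $\omega$ is known, positive and continuous. Let $F_n$ have masses proportional to $1/\omega(Y_i)$, as in Ahmad (1995). Take $K$ to be a continuous spherically symmetric density vanishing outside the unit ball, with $\kappa=\int u_1^2K$ and $K_h=h^{-d}K(\cdot/h)$. In the definitions of Sec. 2, replace $(0,\infty)$ and $(0,T)$ by $\mathbb R^d$, and $hk_h$ by $h^dk_h$. Then

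$$Lf=\Delta f+a\cdot\nabla f+cf,$$

and a proper estimator has $c=\operatorname{div}a$ in the sense of distributions. By the remark after Lemma 1, domination for $p=2$ and $w=1$ is again decided by $Q_L(f)=\int(Lf)^2$.

**Theorem 5.** *On $\mathbb R^d$, with $p=2$ and $w=1$, the estimator $\int K_h(x-y)dF_n(y)$ is admissible if and only if $d\le3$. It is dominated by a proper estimator of the class if and only if $d\ge5$.*

**Proof.** For smooth $a,c$ and $f\in C_c^2$, integration by parts gives

$$\begin{aligned}2\int\Delta f\;a\cdot\nabla f&=\int\{|\nabla f|^2\operatorname{div}a-2\nabla f^{\top}(\nabla a)\nabla f\},\\ 2\int cf\Delta f&=\int\{f^2\Delta c-2c|\nabla f|^2\}.\end{aligned} \tag{15}$$

Let $\rho=1+|x|^2$ and $b=x/\rho$. For $d\ge4$ and $Lf=\Delta f-b\cdot\nabla f$, (15) yields

$$Q_\Delta(f)-Q_L(f)=\int\frac{3(x\cdot\nabla f)^2+\{d-2+(d-4)|x|^2\}|\nabla f|^2}{\rho^2}>0.$$

For $d\ge5$, center the kernels at $Y_i-\frac12\kappa h^2\beta\,b(Y_i)$, a shrinkage of the form used by Stein (1956). This estimator is proper, and a change of variables gives $Lf=\Delta f+\beta\operatorname{div}(bf)$. We have

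$$\operatorname{div}b=\frac{d-2}\rho+\frac2{\rho^2},\qquad\xi^{\top}(\nabla b)\xi\ge-\frac{|\xi|^2}\rho,$$

$$\Delta\operatorname{div}b=-\frac{2(d-2)(d-4)}{\rho^2}-\frac{16(d-4)}{\rho^3}-\frac{48}{\rho^4}.$$

Also $\{\operatorname{div}(bf)\}^2\le2|\nabla f|^2/\rho+2d^2f^2/\rho^2$. Hence, by (15),

$$Q_\Delta(f)-Q_L(f)\ge\beta(d-4-2\beta)\int\frac{|\nabla f|^2}\rho+2\beta\{(d-2)(d-4)-\beta d^2\}\int\frac{f^2}{\rho^2},$$

which is positive for $\beta=\frac1{10}$.

Now let $d\le4$, and suppose that $Q_L\le Q_\Delta$ on $\mathcal F$. Put $\phi_k(x)=\phi(\log|x|/\log k)$, where $\phi\ge0$ is smooth, equals one on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then $|\Delta\phi_k|\le C/(|x|^2\log k)$, and $\Delta\phi_k$ is supported in $k\le|x|\le k^2$. So $Q_\Delta(\phi_k)\to0$. Since $\int_{|x|\le k}c^2\le Q_L(\phi_k)$, we get $c=0$.

For any $f\in C_c^2$, the function $f+\|f\|_\infty\phi_k$ is nonnegative for large $k$, and

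$$Q_L(f)\le Q_L(f+\|f\|_\infty\phi_k)\le Q_\Delta(f)+o(1).$$

Thus $Q_L\le Q_\Delta$ on $C_c^2$. This property is convex in $a$ and invariant under translation, so it survives mollification of $a$. The condition $\operatorname{div}a=0$ also survives. It is therefore enough to prove that $a=0$ when $a$ is smooth.

Apply the inequality and (15) to $\chi\cos(\nu\xi\cdot x)$ and $\chi\sin(\nu\xi\cdot x)$, add, and let $\nu\to\infty$. Since $\chi$ is arbitrary,

$$(a\cdot\xi)^2-2\xi^{\top}(\nabla a)\xi+\operatorname{div}a\le0\quad\text{for every unit vector }\xi. \tag{16}$$

Summing over an orthonormal basis gives

$$|a|^2+(d-2)\operatorname{div}a\le0. \tag{17}$$

Hence $a=0$ if $d=2$. The same follows for every proper estimator, since then $\operatorname{div}a=c=0$. If $d=1$, then $a'\ge a^2$ on $\mathbb R$, and $a=0$ as in Theorem 3(ii).

Finally let $d=3$, let $e=x/|x|$, and let $m(r)$ be the mean of $a\cdot e$ over the sphere $|x|=r$. The means of $e^{\top}(\nabla a)e$ and $\operatorname{div}a$ are $m'$ and $m'+2m/r$. Summing (16) over two orthonormal tangent vectors and averaging gives $m'\le0$. Taking $\xi=e$ gives $m^2+2m/r\le m'\le0$, so $-2/r\le m\le0$. A nonincreasing function with these bounds is zero. Averaging (17) over spheres now gives $a=0$. □

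## Appendix

The first lemma adapts the familiar calculation for direct samples to the estimators (3).

**Lemma 1.** *Let $f\in\mathcal F$, $1\le p<\infty$ and $h=\lambda n^{-1/5}$, and assume* **W(1)** *or* **W(2)**. *Then $n^{2p/5}\int_0^T|\tilde f_n-f|^pw$ converges in mean to (5).*

**Proof.** Put

$$\xi_i(x)=\frac\mu{Y_i}\{k_h(x,Y_i)-f(x)\},\qquad X_n(x)=n^{-3/5}\sum_{i=1}^n\xi_i(x).$$

Then $n^{2/5}(\tilde f_n-f)=(\mu_n/\mu)X_n$. The ratio $\mu_n/\mu$ is bounded and tends to one almost surely. By E(1), $X_n$ vanishes outside a fixed compact subset of $(0,\infty)$ for large $n$. By (4) and E(2), uniformly in $x$,

$$EX_n(x)\to\tfrac12\kappa\lambda^2Lf(x),\qquad\operatorname{Var}X_n(x)\to s_f^2(x)/\lambda.$$

The summands of $X_n$ are uniformly $O(n^{-2/5})$. Bernstein's inequality then bounds each moment of $X_n(x)$ uniformly in $x$ and in large $n$.

For $x\ne x'$ we eventually have $k_h(x,Y_i)k_h(x',Y_i)=0$, so $\operatorname{Cov}(X_n(x),X_n(x'))=O(n^{-1/5})$. By Lindeberg's theorem the pair has a normal limit with independent coordinates. Hence $E|X_n(x)|^p$ converges boundedly to the value of $\Phi$ in (5), and $E|X_n(x)X_n(x')|^p$ converges boundedly to the product of two such values. Thus $\int_0^T|X_n|^pw$ converges to (5) in mean square. □

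On $\mathbb R^d$ the same proof applies with $h=\lambda n^{-1/(d+4)}$, the normalization $n^{2/(d+4)}$, and limiting variance $\lambda^{-d}(\int\omega f)(f/\omega)\int K^2$. This variance does not depend on $L$.

**Lemma 2.** *Let $1\le p<\infty$, $p\ne2$. There is a smooth function $Z$ with period one and mean zero such that $\int_0^1\Phi_1(mZ(\theta),s)d\theta$ has the sign of $p-2$ for all $m,s>0$.*

**Proof.** By scaling we may take $s=1$, and we omit it from the notation. Let $\varphi$ be the standard normal density. Then $\Phi''(m)=2\varphi(m)$ for $p=1$, and $\Phi''(m)=p(p-1)E|m+N|^{p-2}$ for $p>1$. For $m,r>0$,

$$\frac{\partial}{\partial m}P(|m+N|>r)=\varphi(r-m)-\varphi(r+m)>0.$$

So on $(0,\infty)$, $\Phi''$ is strictly increasing if $p>2$ and strictly decreasing if $p<2$. Therefore

$$\Phi_1(2m)-2\Phi_1(m)=\int_0^m\{\Phi''(m+v)-\Phi''(v)\}dv$$

has the sign of $p-2$.

Take a smooth nonzero $\psi\ge0$ supported in $(0,\frac13)$. Put $Z(\theta)=2\psi(\theta)-\psi(\theta-\frac13)-\psi(\theta-\frac23)$ on $[0,1]$, and extend it periodically. Since $\Phi_1$ is odd,

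$$\int_0^1\Phi_1(mZ)\,d\theta=\int_0^{1/3}\{\Phi_1(2m\psi)-2\Phi_1(m\psi)\}d\theta.\qquad\square$$

The next lemma uses the passage from $f$ to $|f|$ that is standard for Dirichlet forms.

**Lemma 3.** *Assume* **W(1)**. *If $Q_{\tilde L}\le Q_L$ on $\mathcal F$, then $Q_{\tilde L}\le Q_L$ on $C_c^2$.*

**Proof.** The terms in $f''^2$ cancel, so

$$Q_{\tilde L}(f)-Q_L(f)=\int_0^T\{q_1f'f''+q_2ff''+P(x;f,f')\}dx, \tag{A.1}$$

where $q_1,q_2$ are continuous and $P$ is a quadratic form with continuous coefficients. Let $f\in C_c^2$. If $T<\infty$ we may assume $f(T)\ne0$, since the remaining case follows by a small perturbation.

Let $\Psi$ be smooth, even and convex, with $\Psi(0)=0$ and $\Psi'=1$ on $[1,\infty)$. The function $f_\varepsilon=\varepsilon\Psi(f/\varepsilon)$ is nonnegative and lies in $C_c^2$, so (A.1) is nonpositive at $f_\varepsilon$. We have

$$f_\varepsilon'=\Psi'(f/\varepsilon)f',\qquad f_\varepsilon''=\Psi'(f/\varepsilon)f''+r_\varepsilon,\qquad r_\varepsilon=\varepsilon^{-1}\Psi''(f/\varepsilon)f'^2\ge0.$$

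Since $\int_0^\infty f_\varepsilon''=0$, we get $\int r_\varepsilon\le\int|f''|$.

Almost everywhere on $\{f=0\}$ we have $f'=0$. By dominated convergence, the terms of (A.1) at $f_\varepsilon$ that do not contain $r_\varepsilon$ converge to (A.1) at $f$. The term $\int_0^Tq_2f_\varepsilon r_\varepsilon$ tends to zero, because $f_\varepsilon\le\varepsilon$ wherever $r_\varepsilon\ne0$. The remaining term is

$$\int_0^Tq_1f_\varepsilon'r_\varepsilon\,dx=\frac12\int_0^Tq_1f'^2\,d\{\Psi'(f/\varepsilon)^2-1\}.$$

If $q_1$ is $C^1$, this tends to zero by integration by parts and dominated convergence; the boundary term at $T$ vanishes for small $\varepsilon$. For continuous $q_1$ the same follows by uniform approximation, since $\int|f_\varepsilon'|r_\varepsilon$ is bounded. □

The following construction plays the part of the approximating priors of Blyth (1951).

**Lemma 4.** *Assume* **W(1)** *and (10). Let $Ly=0$, $[x_0,x_1]\subset(0,T)$ and $\eta>0$. There is $f\in C_c^2$ with $f=y$ on $[x_0,x_1]$ and $Q_L(f)<\eta$.*

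**Proof.** Let $y_1,y_2$ be independent solutions. Put $z_j=Ay_j$ and $U_j(f)=A(y_jf'-y_j'f)$. At each point, $U_1(f)$ and $U_2(f)$ determine $f$ and $f'$. By (11), each $U_j(y)$ is constant.

Let $J=(0,x_0)$, or $J=(x_1,\infty)$ in the case $T=\infty$. Consider the set of points $(\int\phi z_1,\int\phi z_2)$, where $\phi$ is continuous with compact support in $J$ and $\int\phi^2w<\eta/2$. This set is convex and symmetric. If it were not all of $\mathbb R^2$, it would lie in a strip. Then $\phi\mapsto\int\phi z$ would be bounded on $L_2(J,w\,dx)$ for some nontrivial combination $z$ of $z_1,z_2$. This would give $\int_Jz^2/w<\infty$, contrary to (10).

We can therefore choose such a $\phi$ on $(0,x_0)$ with $\int\phi z_j=U_j(y)$ for $j=1,2$. Let $f$ be the solution of $Lf=\phi$ that vanishes near $0$. By (11), $f=y$ on $[x_0,\infty)$.

If $T<\infty$, multiply $f$ by a smooth cutoff that equals one on $(0,T]$. If $T=\infty$, add to $\phi$ a second such function $\phi_1$, supported in $(x_1,\infty)$, with $\int\phi_1z_j=-U_j(y)$. The solution then vanishes to the right of the support of $\phi_1$. In both cases $f\in C_c^2$ and $Q_L(f)<\eta$. □

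**Lemma 5.** *Let $w=1$ and $h=\lambda n^{-1/5}$, and assume* **F(1)**. *Then, in probability,*

$$n^{4/5}\int_0^T(f_n-f)^2\to R_2(L_J,f,\lambda),\qquad n^{4/5}\int_0^T(\hat f_n-f)^2\to R_2(\hat L,f,\lambda).$$

**Proof.** Let $\varepsilon=\beta\kappa h^2$, with $\beta=0$ for $f_n$ and $\beta=\frac32$ for $\hat f_n$. The estimator equals $(\mu_n/\mu)\bar f_n$, where

$$\bar f_n=\frac1n\sum_{i=1}^n\zeta_i,\qquad\zeta_i(x)=\frac\mu{Y_i}K_h\Big(x-\sqrt{Y_i^2+\varepsilon}\Big).$$

We first treat the bias. If $T<\infty$, multiplying $f$ by a smooth cutoff between $T$ and $\tau$ does not change $E\bar f_n$ on $(0,T)$ for small $h$. So for this step we may take $f$ in $H_0^2(0,\infty)$, the closure of $C_c^2$ in $H^2$. Let $\|\cdot\|$ be the norm of $L_2(0,\infty)$. From $f(x)/x=\int_0^1f'(tx)dt$ and Minkowski's inequality,

$$u(x)=\int_0^1tf''(tx)dt,\qquad\|u\|\le\tfrac23\|f''\|,\qquad|f(x)|\le x^{3/2}\|u\|. \tag{A.2}$$

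We have $E\bar f_n=K_h*f^{[\varepsilon]}$, where $f^{[\varepsilon]}(x)=xf(\sqrt{x^2-\varepsilon})/\sqrt{x^2-\varepsilon}$ for $x>\sqrt\varepsilon$ and $f^{[\varepsilon]}=0$ otherwise.

For $x^2\le2\varepsilon$, (A.2) gives $|f^{[\varepsilon]}-f|\le2x^{3/2}\|u\|$. The norm of $f^{[\varepsilon]}-f$ over this range is thus at most $2\varepsilon\|u\|$. For $x^2>2\varepsilon$, with $x_t=\sqrt{x^2-t\varepsilon}$,

$$f^{[\varepsilon]}(x)-f(x)=-\frac\varepsilon2\int_0^1\frac x{x_t}u(x_t)\,dt.$$

Here $x/x_t\le\sqrt2$ and $dx_t/dx\ge1$, so the norm over this range is at most $\varepsilon\|u\|$. Also $\|K_h*f-f\|\le\frac12\kappa h^2\|f''\|$.

The linear maps $f\mapsto h^{-2}(K_h*f^{[\varepsilon]}-f)$ are therefore uniformly bounded from $H_0^2$ to $L_2$. By (4) they converge on the dense set $C_c^2$, and hence on all of $H_0^2$. This gives

$$h^{-2}(E\bar f_n-f)\to\tfrac12\kappa(f''-\beta u)\quad\text{in }L_2(0,T). \tag{A.3}$$

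We turn to the random part. Norms and inner products now refer to $L_2(0,T)$. Since $f(x)=O(x^{3/2})$ near $0$, we have $EY_1^{-2}<\infty$. Put $\zeta_i^\circ=\zeta_i-E\zeta_i$. Almost surely,

$$h\|\zeta_i^\circ\|^2\to\mu^2Y_i^{-2}\,1\{Y_i<T\}\int K^2.$$

The left side is at most $C(1+Y_i^{-2})$, so the convergence also holds in mean. By the law of large numbers,

$$\frac hn\sum_{i=1}^n\|\zeta_i^\circ\|^2\to V(f)\quad\text{in probability}. \tag{A.4}$$

Let $\Sigma$ be the covariance operator of $\zeta_1$, so that $\operatorname{tr}\Sigma=O(h^{-1})$. For $\|\phi\|=1$,

$$\langle\Sigma\phi,\phi\rangle\le\int_0^{T+h}\frac{\mu f(y)}y\,(K_h*\phi)^2\big(\sqrt{y^2+\varepsilon}\big)\,dy\le C.$$

Indeed, $f(y)/y$ is bounded on this range. For $y\le h$ we use $(K_h*\phi)^2\le C/h$. For $y>h$ we substitute $v=\sqrt{y^2+\varepsilon}$, for which $dy/dv$ is bounded, and use Young's inequality.

It follows that $n^{-2}\sum_{i\ne j}\langle\zeta_i^\circ,\zeta_j^\circ\rangle$ has mean zero and variance at most $2n^{-2}\operatorname{tr}\Sigma^2=O(n^{-9/5})$. By (A.3), $\langle\bar f_n-E\bar f_n,E\bar f_n-f\rangle$ has mean zero and variance $O(h^4/n)=O(n^{-9/5})$. Both terms are $o_P(n^{-4/5})$. With (A.3) and (A.4), this proves the stated limits for $\bar f_n$.

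Finally, $\mu_n/\mu-1=O_P(n^{-1/2})$ and $\|\bar f_n\|=O_P(1)$. The estimator thus differs from $\bar f_n$ by $o_P(n^{-2/5})$ in norm, and it has the same limit. □
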